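# A life-long dynamic memory for kernel learning: the optimal budget for a given average information loss

Claude

*Autonomous unpublished manuscript*

**Keywords:** On-line learning; Kernel methods; Dynamic memory; Projection; Lower bounds

**Abstract**

A kernel learner with limited memory must repeatedly replace its hypothesis by a shorter expansion. The norm of the change is called the information loss. When the loss is held below a threshold $\eta$ on every round, the support set can grow as large as the number $N$ of distinguishable instances. We show that $O(\eta^{-2}\ln^2N)$ stored instances suffice, on streams of any length, if only the expected average loss has to stay below $\eta$. We assume that $k(x,x)\le1$, that update coefficients are bounded by one, and that the instances do not depend on the random choices of the algorithm. Labels and coefficients may be adaptive. For $\eta\le1/18$ and $N\ge\eta^{-4}$, this budget is optimal up to a constant in the worst case over kernels and updates. The lower bound also covers methods that know the future and choose their support vectors freely. For the Gaussian kernel on all of $\mathbb R^d$, with instances rounded to a grid, a budget $O(\eta^{-2}d^2\ln^2(2d/\eta))$ suffices for every bandwidth, however far the data drift.

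## 1. Introduction

An on-line kernel learner represents what it knows by the examples it stores. If it is to run indefinitely, it must forget nearly all of them while disturbing its hypothesis as little as possible.

To state the problem, let $k$ be a kernel with $k(x,x)\le1$ and reproducing kernel Hilbert space $\mathcal H$, and write $z_x=k(x,\cdot)$. The learner starts from $f_1=0$. On round $t$ it receives an instance $x_t$ and forms

$$f'_{t+1}=f_t+c_tz_{x_t},\qquad |c_t|\le1. \tag{1}$$

Up to scaling, this covers the Perceptron, gradient steps on Lipschitz losses and kernel mean estimation. The memory then replaces $f'_{t+1}$ by an expansion $f_{t+1}$ over a support set $S_{t+1}$. The *information loss* is $\|\delta_t\|$, where $\delta_t=f'_{t+1}-f_{t+1}$.

Many algorithms are built around this quantity. Csató and Opper (2002), Engel, Mannor, and Meir (2004) and the Projectron (Orabona, Keshet, & Caputo, 2009) project a new instance away when the resulting error is small. He and Wu (2012) added a decremental projection to the Projectron, so that old instances can be removed too. They gave a threshold version, PDM, and a budget version, PDMB. POLK (Koppel, Warnell, Stump, & Ribeiro, 2019) prunes gradient iterates under a threshold. Wang, Crammer, and Vucetic (2012) bound the error of budgeted gradient descent in terms of the average error introduced by budget maintenance.

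The available guarantees on the support size use covering numbers (Engel et al., 2004; Koppel et al., 2019) or eigenvalue decay (Li & Liao, 2023; Sun, Gomez, & Schmidhuber, 2012). They are generally exponential in the dimension, and they give no finite limit when the data drift through an unbounded domain. This leaves open how much memory forgetting can save. We answer this question for the average loss.

Say that a countable domain $X$ has *effective size at most $N$* if

$$\sum_{x\in X}g(x)^2\le N\|g\|^2\quad\text{for all }g\in\mathcal H. \tag{2}$$

Equivalently, its kernel matrix has operator norm at most $N$. By Schur's test this holds if $\sum_{x'\in X}|k(x,x')|\le N$ for every $x\in X$. It therefore holds for every domain with $N$ points, and also for many infinite domains.

**Theorem 1.** *Let $0<\eta\le1$ and let $N\ge2$ be an integer.*

*(a) There is a randomized on-line algorithm that holds at most*
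$$2048\,\eta^{-2}(1+\lceil\log_2N\rceil)^2$$
*instances between rounds, all taken from the stream, and has the following guarantee. For every domain of effective size at most $N$, every instance sequence fixed in advance, and every $T$,*
$$\mathbb E\sum_{t=1}^T\|\delta_t\|\le\eta T .$$
*The coefficients $c_t$ may depend on the random choices of the algorithm.*

*(b) Suppose that $\eta\le1/18$ and $N\ge\eta^{-4}$. There are a kernel on $N$ points and a fixed stream of length $T\le N$ such that any sequence of $B$-term expansions with $\sum_t\|\delta_t\|\le\eta T$ has*
$$B\ge\left(\frac{\ln N}{288\,\eta}\right)^2 .$$

In this range the optimal worst-case budget is thus $\Theta(\eta^{-2}\ln^2N)$. A memory that never removes, or that enforces the threshold on every round, can need order $N$.

Our method has two steps. The incremental step winds up a few timers attached to the arriving instance, and these timers determine how large its coefficient may be. The decremental step lets the timers run and projects the hypothesis onto the expansions that respect the new limits.

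Two neighbouring problems differ from ours. The Forgetron (Dekel, Shalev-Shwartz, & Singer, 2008) and Ahpatron (Liao, Li, Liao, Hu, & Dang, 2024) obtain mistake bounds with dimension-free budgets for their own update rules. We treat arbitrary updates (1). We claim no new mistake bound, and the stream in (b) is not mistake-driven. Reservoir sampling (Vitter, 1985) and streaming coresets (Karnin & Liberty, 2019) control the error of the accumulated sum, which allows large losses on different rounds to cancel.

## 2. The projection technique and its limits

The total loss measures fidelity to the unlimited learner on all time scales at once. Suppose that (1) has the form $f'_{t+1}=U_t(f_t)$ with $U_t$ nonexpansive, as for a logistic gradient step. Then

$$\|f_{t+1}-U_t\circ\cdots\circ U_s(f_s)\|\le\|\delta_s\|+\dots+\|\delta_t\|,$$

with equality when $s=t$. So $\sum_t\|\delta_t\|$ is the maximum, over all divisions of the stream into segments, of the summed deviations from the unlimited learner on those segments.

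Both removal and averaging are needed for Theorem 1(a).

**Proposition 1.** *Let $z_1,\dots,z_N$ be orthonormal, $c_t=1$ and $\eta\le1/2$. Consider a memory that stores only instances already presented.*

*(i) If $\|\delta_t\|\le\eta$ on every round, then some stream forces $|S|=N$.*

*(ii) If it never removes an instance and $\mathbb E\sum_{t\le T}\|\delta_t\|\le\eta T$ for all $T$, then some stream forces $\mathbb E|S|\ge(1-2\eta)N$.*

**Proof.** (i) For $i=1,\dots,N$ in turn, present instance $i$ exactly $2^{N-i}$ times. Fewer than $2^{N-i+1}$ rounds remain from its first appearance. Hence $f_{T+1}(i)>2^{N-i}-\eta2^{N-i+1}\ge0$, and $i$ is stored at the end.

(ii) Present instance $i$ exactly $2^{i-1}$ times instead. If it is not stored after round $2^i-1$, the loss so far is at least $2^{i-1}$. By Markov's inequality this has probability at most $2\eta$. □

We will project onto a bounded part of the span of the support set. Let $w(t)=(w_x(t))_{x\in X}$ be a finitely supported vector of nonnegative *capacities*, with $w(1)=0$. Put

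$$Z_t=\Big\{\sum_x\alpha_xz_x:\ |\alpha_x|\le w_x(t)\Big\},\qquad f_{t+1}=\mathop{\rm argmin}_{f\in Z_{t+1}}\|f-f'_{t+1}\|. \tag{3}$$

Writing $\mathbf 1_x$ for the indicator vector of $x$, define

$$v(t)=w(t)+\mathbf 1_{x_t}-w(t+1),\qquad \psi(v)=\sup_{\|g\|\le1}\sum_xv_x|g(x)| .$$

The function $\psi$ is subadditive, and $0\le\psi(v)\le\|v\|_1$.

**Lemma 1.** *Under (3), $\|\delta_t\|\le\psi(v(t))$ for every choice of the coefficients $c_t$.*

**Proof.** Assume $\delta_t\ne0$ and let $g=\delta_t/\|\delta_t\|$. The projection $f_{t+1}$ maximizes $\langle g,\cdot\rangle$ over $Z_{t+1}$, so
$$\langle g,f_{t+1}\rangle=\sum_xw_x(t+1)|g(x)|.$$
Since $f_t\in Z_t$, we also have $\langle g,f'_{t+1}\rangle\le\sum_xw_x(t)|g(x)|+|g(x_t)|$. Subtracting gives the claim. □

It remains to choose sparse capacities with small $\psi(v(t))$. We do this from the instances alone.

## 3. Projection with timed memory

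Fix a positive integer $b$ and put

$$J=\lceil\log_2N\rceil,\qquad L=J+1,\qquad m=bL .$$

A random hash function gives each instance a permanent *rank* $h(x)\in\{0,\dots,J\}$ with $\Pr(h(x)\ge j)=2^{-j}$, as in Flajolet and Martin (1985). We first take the ranks to be independent. Section 4.3 shows that limited independence is enough.

### 3.1. Incremental step

An instance $x$ has integer timers $q_{x,0},\dots,q_{x,h(x)}$, initially zero, and capacity

$$w_x=\frac1b\Big(q_{x,h(x)}-\sum_{j<h(x)}q_{x,j}\Big). \tag{4}$$

When $x$ arrives, we add $b2^j$ to each $q_{x,j}$. This raises $w_x$ by exactly one.

### 3.2. Decremental projection

A *tick* subtracts one from every positive timer. After the tick we project by (3) and remove the instances of capacity zero.

Arrivals and ticks both preserve the inequalities $q_{x,j+1}\ge2q_{x,j}$. Hence $w_x\ge2^{-h(x)}q_{x,h(x)}/b\ge0$, and $w_x=0$ exactly when all timers of $x$ are zero. A removed instance therefore leaves nothing to remember.

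A tick can raise a capacity, because of the minus signs in (4). In this way instances of high rank take over the room given up by instances of low rank.

### 3.3. The algorithms

Table 1 combines the two steps.

**Table 1.** Projection with timed memory (PTM).

```
Initialize: S = ∅, f_1 = 0; draw h
for t = 1, 2, ...
    receive x_t and c_t; form f'_{t+1} by (1)
    put x_t in S and apply the incremental step to it
    tick; compute the capacities by (4)
    compute f_{t+1} by (3); remove all x with w_x = 0
end for
```

The support set of PTM is small on average, but it can have high peaks. To impose a fixed budget, let $b=4^\ell$ and use a chain of units $i=0,\dots,\ell$, with

$$b_i=4^{-i}b,\qquad m_i=b_iL,\qquad p_i=8m_i .$$

Unit $i$ consists of a *store* and a *gate*. The store runs the timers above with parameter $b_i$ and rank function $h_i$. The gate has its own rank function $h'_i$. All these functions are independent.

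The gate adapts the Space-Saving summary of Metwally, Agrawal, and El Abbadi (2005). It has $p_i$ slots, each with a counter, initially zero, and room for one name. It is *open* if some counter is zero. It is updated with an instance $x$ as follows.

1. If no slot is named $x$, give this name to a slot with the smallest counter, keeping that counter.
2. Add $b_i2^{h'_i(x)}$ to the counter of $x$.
3. Subtract one from every positive counter.

**Table 2.** One round of PTM with a fixed budget (PTMB).

```
receive x_t and c_t; form f'_{t+1} by (1)
for i = 0, ..., ℓ
    note whether gate i is open; then update it with x_t
    if it was open and store i holds fewer than 2p_i instances other than x_t
        apply the incremental step to x_t in store i
    tick store i
    if the gate was open, leave the loop
end for
let w be the sum of the capacity vectors of the stores
compute f_{t+1} by (3); in each store remove the instances of capacity 0
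```

An arrival that enters no store is called *discarded*. Counting the names in the gates, PTMB holds at most

$$\sum_i3p_i\le32\,bL \tag{5}$$

instances. Each entry of a store carries at most $L$ timers. The main cost of a round is the box-constrained least-squares problem (3).

## 4. Theoretical analysis

### 4.1. Loss and memory of PTM

Approximating bodies such as $Z_t$ by random sampling is a classical technique (Bourgain, Lindenstrauss, & Milman, 1989). We need it in the following form.

**Lemma 2.** *If finitely many $v_x$ are independent and centred, and the rest are zero, then $\mathbb E\psi(v)\le(2\sum_x\mathbb Ev_x^2)^{1/2}$.*

**Proof.** We use the contraction inequality (Ledoux & Talagrand, 1991; Shalev-Shwartz & Ben-David, 2014, Lemma 26.9). For independent uniform signs $\epsilon_x$ and a bounded set $A$ of vectors, it gives
$$\mathbb E\sup_{a\in A}\sum_x\epsilon_x|a_x|\le\mathbb E\sup_{a\in A}\sum_x\epsilon_xa_x.$$
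Let $v'$ be an independent copy of $v$. Jensen's inequality, symmetry and contraction yield

$$\mathbb E\psi(v)\le\mathbb E\psi(v-v')=\mathbb E\sup_{\|g\|\le1}\sum_x\epsilon_x|v_x-v'_x|\,|g(x)|\le\mathbb E\Big\|\sum_x\epsilon_x|v_x-v'_x|z_x\Big\| .$$

The second moment of the last norm is at most $2\sum_x\mathbb Ev_x^2$. □

Consider $n$ rounds, each consisting of at most one arrival followed by a tick, with the arrivals fixed independently of $h$. For the analysis, give every instance all $L$ timers, whatever its rank. These timers are then deterministic. Let $a_{x,j}(t)\in\{0,1\}$ indicate that the tick of round $t$ lowers $q_{x,j}$, and define the *load*

$$\lambda_t=\sum_x\sum_{j=0}^J2^{-j}a_{x,j}(t).$$

The timers of level $j$ receive at most $nb2^j$ in total, so

$$\sum_{t=1}^n\lambda_t\le nm. \tag{6}$$

**Lemma 3.** *Assume (2), and let $v(t)$ be the decrease of the capacities at the tick of round $t$. Then $\mathbb E\psi(v(t))\le2.5\sqrt{\lambda_t}/b$. Consequently,*
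$$\sum_{t\le n}\mathbb E\psi(v(t))\le2.5\,n\sqrt{L/b}.$$

**Proof.** We omit $t$. Put $\xi_{x,j}=\mathbf 1[h(x)=j]-\mathbf 1[h(x)>j]$. By (4),
$$v_x=\frac1b\sum_ja_{x,j}\xi_{x,j}.$$
We have $\mathbb E\xi_{x,j}=0$ for $j<J$, $\mathbb E\xi_{x,J}=2^{-J}$, and $\mathbb E\xi_{x,j}^2=2^{-j}$. For $i<j$ we have $\xi_{x,i}\xi_{x,j}=-\xi_{x,j}$, so all mixed moments are nonpositive. Thus $\sum_x\mathbb Ev_x^2\le\lambda/b^2$, and Lemma 2 gives
$$\mathbb E\psi(v-\mathbb Ev)\le\sqrt{2\lambda}/b.$$

Only the top level contributes to the mean. By the Cauchy–Schwarz inequality, (2) and $N\le2^J$,

$$\psi(\mathbb Ev)=\frac{2^{-J}}b\sup_{\|g\|\le1}\sum_xa_{x,J}|g(x)|\le\frac{2^{-J}}b\Big(N\sum_xa_{x,J}\Big)^{1/2}\le\frac{\sqrt\lambda}b .$$

Subadditivity and $1+\sqrt2<2.5$ prove the first claim. The second follows from (6) and concavity of the square root. □

**Theorem 2.** *Assume (2) and fix the instance sequence in advance. For every $T$, PTM satisfies*

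$$\frac1T\sum_{t=1}^T\mathbb E|S_{t+1}|\le m,\qquad\frac1T\sum_{t=1}^T\mathbb E\|\delta_t\|\le\frac{2.5\,L}{\sqrt m}.$$

**Proof.** If $x\in S_{t+1}$, then $a_{x,h(x)}(t)=1$. Hence $\mathbb E|S_{t+1}|\le\lambda_t$, and (6) gives the first bound. The second follows from Lemmas 1 and 3. □

### 4.2. Loss of PTMB

**Theorem 3.** *Under the assumptions of Theorem 2, PTMB satisfies $\mathbb E\sum_{t\le T}\|\delta_t\|\le4T\sqrt{L/b}$ for every $T$.*

**Proof.** The vector $v(t)$ in Lemma 1 is the sum of the decreases in the stores that tick on round $t$, plus $\mathbf 1_{x_t}$ if the arrival is discarded. By subadditivity we may treat the units separately.

Fix unit $i$ and condition on the earlier gates. Its input is then a fixed sequence of some length $n$, and we number its rounds $1,\dots,n$. We compare three systems of timers, all ticking on each of these rounds:

- the *raw* timers receive all $n$ arrivals;
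- the *ideal* timers receive the arrivals that find the gate open;
- the *real* timers receive the arrivals that enter the store.

Timer updates are monotone, so real $\le$ ideal $\le$ raw. The raw timers are deterministic, and the ideal timers depend only on $h'_i$.

*Arrivals passed on.* If the gate is closed at the start of a round, all $p_i$ counters are lowered during that round. The expected total added to the counters is
$$nb_i\,\mathbb E2^{h}=nb_i(L+1)/2\le nm_i.$$
So the expected number of arrivals passed on is at most $n/8$.

*What an open gate certifies.* Let $u_x$ be the raw timer of $x$ at level $h'_i(x)$. We claim that a slot named $x$ has counter at least $u_x$, and that for every unnamed $x$ the smallest counter is at least $u_x$. This holds initially. Renaming a smallest counter preserves both statements. So do adding the same amount to $u_x$ and to the counter of $x$, and lowering all positive values by one. It follows that, when the gate is open, fewer than $p_i$ instances have $u_x>0$.

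*Discards at an open gate.* At the start of round $t$, let $Y_t$ count the instances $x\ne x_t$ whose raw timer at level $h_i(x)$ is positive. Define $Y'_t$ in the same way with $h'_i$. A discard at an open gate requires $Y_t\ge2p_i$ and $Y'_t<p_i$.

These two counts are independent and identically distributed sums of independent indicators. Their mean is at most the raw load $\lambda_t$, and they are independent of $h_i(x_t)$. By Chebyshev's inequality and (6),

$$\mathbb E\sum_t2^{h_i(x_t)+1}\,\mathbf 1[Y_t-Y'_t>p_i]\le(L+1)\sum_t\frac{2\lambda_t}{p_i^2}\le\frac n{16b_i}. \tag{7}$$

*Loss of the unit.* Given $h'_i$, Lemma 3 applies to the ideal timers. It bounds their expected total contribution by $2.5\,n\sqrt{L/b_i}$.

Whenever a real timer is lowered, so is the corresponding ideal timer. The ideal timer $q_{x,j}$ is lowered on at most $b_i2^j$ additional rounds per discard of $x$ in this unit. Indeed, this is the additional amount it receives, and it ends no lower than the real timer. Summed over all rounds, the $\ell_1$ distance between the real and ideal decreases is therefore at most $2^{h_i(x)+1}-1$ per discard of $x$. The discard itself contributes at most one more. By (7), the expected contribution of the unit is at most
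$$\Big(2.5+\frac1{16}\Big)n\sqrt{L/b_i}.$$

*Summation.* Unit $i$ receives at most $8^{-i}T$ arrivals in expectation. Those passed on by the last unit contribute at most one each. Therefore

$$\mathbb E\sum_{t\le T}\|\delta_t\|\le T\sqrt{L/b}\,\sum_{i\ge0}\frac{41}{16}\,4^{-i}+8^{-\ell-1}T\le4T\sqrt{L/b}.\qquad\square$$

**Proof of Theorem 1(a).** Let $b$ be the least power of four with $b\ge16L/\eta^2$. Theorem 3 gives the loss bound. Since $b<64L/\eta^2$, (5) gives the budget. □

### 4.3. Storing the hash functions

No table of ranks is needed. Suppose that instances are named by words of a fixed length of at least $J$ bits. A random polynomial of degree less than $r$ over the corresponding binary field gives $r$-wise independent ranks, by counting leading zeros up to $J$. It occupies $r$ words.

**Proposition 2.** *If the ranks are only $r$-wise independent with $r=17m$, the summed bound of Lemma 3 holds with $10$ in place of $2.5$.*

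**Proof.** Fix a round. Since $\sum_x\Pr(v_x\ne0)\le\lambda$, the instances can be packed into $G\le1+2\lambda/m$ groups, in each of which these probabilities sum to at most $m$.

Restrict $v$ to one group and write $\psi(v)=\sum_A\Delta_A$, where
$$\Delta_A=\sum_{A'\subseteq A}(-1)^{|A\setminus A'|}\psi(v|_{A'}).$$
The term $\Delta_A$ depends only on the ranks in $A$, and vanishes if $v_x=0$ for some $x\in A$. Hence $P=\sum_{|A|<r}\Delta_A$ has the same mean as under full independence.

Let $Y$ count the nonzero coordinates. If $Y<r$, then $\psi(v)=P$. If $Y\ge r$, we use $|v_x|\le L/b$ and $\binom Yi\le\binom Yr\binom ri$ for $i\le r$. In both cases
$$|\psi(v)-P|\le\frac{rL}b\,3^r\binom Yr.$$
Under either distribution, $\mathbb E\binom Yr\le m^r/r!$. The two means of $\psi(v)$ thus differ by at most $2(rL/b)(3e/17)^r\le1/b$.

Now apply Lemma 3 to each group and add. The round contributes at most $(2.5\sqrt{G\lambda}+G)/b$. Since $\sqrt{G\lambda}\le\sqrt\lambda+\lambda\sqrt{2/m}$, (6) bounds the average over rounds by $10\sqrt m/b$. □

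The rest of the proof of Theorem 3 uses only three-wise independence. Theorem 1(a) therefore holds, with a larger constant, when the words describing the hash functions are charged to the budget.

### 4.4. The lower bound

Let $T=2^D$ and $X=\{1,\dots,T\}$. Take orthonormal vectors $e_s$ for the points $s$, and further orthonormal vectors $e_Q$ for the dyadic intervals $Q\subseteq X$, including $X$ and the singletons. Define the kernel by the unit feature vectors

$$z_s=\frac{e_s}{\sqrt2}+\frac1{\sqrt{2(D+1)}}\sum_{Q\ni s}e_Q. \tag{8}$$

The stream is $x_t=t$ with $c_t=1$. It drifts on every dyadic time scale.

**Theorem 4.** *Let $B\ge1$ and $f_1=0$. Let each of $f_2,\dots,f_{T+1}$ be a linear combination of at most $B$ of the vectors (8). With $\Lambda=\ln(T/(2B+1))$,*

$$\frac1T\sum_{t=1}^T\|f_t+z_t-f_{t+1}\|\ge\frac{\Lambda-1}{6\sqrt{B+(D+1)^2}} .$$

**Proof.** Assume $\Lambda>1$, as otherwise there is nothing to prove. We construct test vectors whose value on a point stays constant while the point is stored, and is large for most arriving points.

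*Rescaling time.* Fix $\zeta>0$ and put $W=\sum_t(\|\delta_t\|+\zeta)$. Divide $[0,1)$ into consecutive intervals $I_t$ of length $(\|\delta_t\|+\zeta)/W$, and let $\tau_t$ be the left endpoint of $I_t$. For $u\in[0,1)$ set

$$\phi(u,s)=\min\Big\{\Lambda,\ \ln\frac1{|u-\tau_s|}\Big\}\ge0 .$$

Let $S_t$ be the support set of $f_t$, and put $A_t=S_t\cup S_{t+1}\cup\{t\}$. A *visit* of $s$ is a maximal run of consecutive rounds with $s\in A_t$. We identify it with the union $V$ of the corresponding intervals $I_t$. Summing over all visits of all points,

$$\sum_V|V|\le2B+1. \tag{9}$$

A visit of $s$ is *final* if it contains round $T$ and $s\in S_{T+1}$. There are at most $B$ final visits, and we give them the value zero. Every other visit $V$ of $s$ has as its value the mean of $\phi(\cdot,s)$ over $V$. For $s\in A_t$, let $\gamma_t(s)$ be the value of the visit of $s$ that contains round $t$.

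*The test vectors.* For $u\in I_t$, define $g_u$ by the following coordinates, all others being zero:

- on $e_X$, the coordinate $\sqrt{2(D+1)}\,\phi(u,1)$;
- on $e_Q$, where $Q$ is the right half of a dyadic interval $Q'$, the coordinate $\sqrt{2(D+1)}\,[\phi(u,\min Q)-\phi(u,\min Q')]$;
- on $e_s$, for $s\in A_t$, the coordinate $\sqrt2\,[\gamma_t(s)-\phi(u,s)]$.

The contributions of the intervals containing $s$ telescope to $\phi(u,s)$. Thus

$$\langle g_u,z_s\rangle=\gamma_t(s)\qquad(u\in I_t,\ s\in A_t). \tag{10}$$

*Their norms.* We use the standard integrals

$$\int_0^1\ln^2u\,du=2,\qquad\int_{\mathbb R}\ln^2\frac{|u-\tau|}{|u-\tau'|}\,du=\pi^2|\tau-\tau'| .$$

Truncation at $\Lambda$ does not increase differences. At each of the $D$ levels below the root, the intervals $[\tau_{\min Q'},\tau_{\min Q})$ are disjoint. The dyadic coordinates therefore contribute at most
$$2(D+1)(2+\pi^2D)\le20(D+1)^2$$
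to $\int_0^1\|g_u\|^2du$.

Next let $u$ be uniform on a visit $V$ of $s$, and let $R=\sup_{u\in V}|u-\tau_s|$. Whether or not $\tau_s$ lies in $V$, we have $\Pr(|u-\tau_s|\le e^{-y}R)\le2e^{-y}$ for $y\ge0$. Hence $\mathbb E\ln^2(R/|u-\tau_s|)\le4$, and $\phi(\cdot,s)$ has variance at most $4$ on $V$. A non-final visit thus contributes at most $8|V|$. A final visit contributes at most $2\int_{-1}^1\ln^2|u|\,du=8$. By (9),

$$\int_0^1\|g_u\|^2du\le20(D+1)^2+24B+8\le36\,\big(B+(D+1)^2\big). \tag{11}$$

*Their correlation with the losses.* By (10), $\langle g_u,\delta_t\rangle$ is the same for all $u\in I_t$. Call it $\theta_t$. For $t<T$ and $s\in S_{t+1}$ we have $\gamma_t(s)=\gamma_{t+1}(s)$. Also $\gamma_T$ vanishes on $S_{T+1}$, and $f_1=0$. All terms involving the hypotheses cancel, leaving
$$\sum_t\theta_t=\sum_t\gamma_t(t).$$

The visit $V$ of the point $t$ that contains round $t$ also contains $\tau_t$. If it is not final, then $\ln y\le y/e$ gives
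$$\gamma_t(t)\ge\min\{\Lambda,\ln(1/|V|)\}\ge\Lambda-e^{\Lambda-1}|V|.$$
Using (9), and $B\Lambda\le Be^{\Lambda-1}\le T/(2e)$, we obtain

$$\sum_t\theta_t\ge(T-B)\Lambda-T/e\ge T(\Lambda-1).$$

On the other hand,

$$\sum_t\theta_t\le\sum_t\frac{\|\delta_t\|}{|I_t|}\int_{I_t}\|g_u\|\,du\le W\Big(\int_0^1\|g_u\|^2du\Big)^{1/2}.$$

Apply (11) and let $\zeta\to0$. □

**Proof of Theorem 1(b).** Take $T=2^D\in(N/2,N]$ and give the remaining points zero features. A budget of zero has average loss one, so $B\ge1$.

If $B\ge N^{3/4}/17$, the claim follows from $N^{1/2}\ge\eta^{-2}$ and $N^{1/4}\ge(\ln N)^2/9$.

Otherwise $\beta=\Lambda-1\ge\ln(N/(6eB))\ge\frac14\ln N$. Moreover,
$$D+1=1+\frac{\beta+1+\ln(2B+1)}{\ln2}\le1.5\beta+5\sqrt B.$$
Theorem 4 now gives $\eta\ge\beta/(36\sqrt B+9\beta)$. Since $\eta\le1/18$, it follows that $\sqrt B\ge\beta/(72\eta)\ge\ln N/(288\eta)$. □

The bound holds for each individual sequence of hypotheses. It therefore applies to randomized methods, to replay, and to merging examples into other points of the domain.

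## 5. Continuous domains

Let $X$ be a countable subset of the input space with effective size at most $N$. Suppose that each input $x$ can be rounded to a point $\bar x\in X$ with $\|z_x-z_{\bar x}\|\le\eta/2$. We drive the timers with the rounded instances and use tolerance $\eta/2$. In the proof of Lemma 1, $|g(x_t)|\le|g(\bar x_t)|+\eta/2$, so the expected average loss is at most $\eta$.

In particular, if $N$ points cover the features to within $\eta/2$, a budget $O(\eta^{-2}\ln^2N)$ suffices. The following result does not need a finite cover.

**Corollary 1.** *Let $k(x,x')=\exp(-\|x-x'\|^2/2\sigma^2)$ on $\mathbb R^d$, and let $0<\eta\le1$. PTMB with rounding and budget $O(\eta^{-2}d^2\ln^2(2d/\eta))$ has expected average loss at most $\eta$. This holds for every $\sigma>0$, every $T$, and every instance sequence fixed in advance.*

**Proof.** We have $\|z_x-z_{x'}\|\le\|x-x'\|/\sigma$. Rounding to the grid $X=(\sigma\eta/\sqrt d)\,\mathbb Z^d$ thus moves a feature by at most $\eta/2$. Each row of the kernel matrix of $X$ sums to

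$$\Big(\sum_{n\in\mathbb Z}e^{-n^2\eta^2/2d}\Big)^d\le\Big(1+\frac{\sqrt{2\pi d}}\eta\Big)^d.$$

This bounds the effective size, and Theorem 1(a) applies. □

We do not know whether the factor $d^2$ is necessary for the Gaussian kernel itself. It is necessary for the class of Lipschitz kernels.

**Corollary 2.** *Consider kernels on $[0,1]^d$ with $k(x,x)\le1$ and $\|z_x-z_{x'}\|\le2\|x-x'\|$, and instance sequences fixed in advance. Let $2^{-d/4}\le\eta\le1/18$. The worst-case budget for expected average loss $\eta$, with freely chosen support vectors, is $\Omega(\eta^{-2}d^2)$ and $O(\eta^{-2}d^2\ln^2(2d/\eta))$.*

**Proof.** For the upper bound, round to the centres of $\lceil2\sqrt d/\eta\rceil^d$ equal subcubes.

For the lower bound, index the vectors (8), with $D=d$, by the vertices $s$ of the cube. Use the feature map
$$x\mapsto\sum_s\max\{0,1-2\|x-s\|\}\,z_s.$$
At most one term is nonzero at any point, and the map is $2$-Lipschitz. Every feature is a multiple of some $z_s$, so any $B$-term expansion uses at most $B$ of the vectors (8). The proof of Theorem 1(b) applies with $N=2^d$. □

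## 6. Conclusions

We have determined, up to a constant, the worst-case budget that keeps the expected average information loss below $\eta$ on streams of unlimited length. For $\eta\le1/18$, $N\ge\eta^{-4}$ and instances fixed in advance, it is $\eta^{-2}\ln^2N$. Without removal, or with a threshold on every round, it is of order $N$. The algorithm also gives a finite budget, polynomial in the dimension, for Gaussian kernels under unrestricted drift. It remains open whether the same budget can be reached deterministically, or against instances chosen in response to the memory.
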